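\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\mcb}{\mathcal{B}}
\newcommand{\mce}{\mathcal{E}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Distinguishing pedigrees: the role of the alphabet in a
recombination-mutation model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thatte found two pedigrees that have the same site pattern probabilities
over two letters, but over no larger alphabet. We ask which sets of
alphabet sizes can fail to distinguish two pedigrees, and how far linkage
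makes up for a poor alphabet. Apart from the set of all sizes, the sets
that occur are exactly the finite nonempty sets closed under taking
divisors. For each such set $D$ we construct two pedigrees, which may be
taken to be diploid, whose sequences over $q$ letters have the same
distribution on every set of $k$ linked sites if and only if $q^k\in D$.
This holds with or without mutations. It follows that, in the absence of
mutations, exactly $\lceil\log_q n\rceil$ linked sites are needed in the
worst case to determine the probabilities of identity by descent of $n$
sequences. The proof converts signed mixtures of pedigrees into pairs of
pedigrees.
\end{abstract}

\section{Introduction}

A pedigree affects the sequences of living individuals through identity
by descent: at each site, some of the sequences are copies of the same
founder sequence. What we observe is only whether letters are equal, and
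over a small alphabet they are often equal by chance. There are two
obvious remedies. We may use markers with more alleles, or we may look at
several linked sites together. This paper compares the two. We first
recall the results that lead to the question.

\medskip
\noindent{\em Results of Thatte.}
In \cite{thatte13}, Thatte studied sequences that evolve on a pedigree by
recombination (Model R) or by recombination and mutation (Model RM).
Under Model R, he found that site pattern probabilities over three or more
letters identify diploid pedigrees of depth 2. For two letters this
fails, because of a pair of pedigrees built from the graphs $K_3$ and
$K_{1,3}$. He separated this pair by using linked sites, and remarked
that the reason for the special behaviour of two letters was unclear. His
main theorem implies that, for small crossover probabilities, the
distribution of long alignments determines how many genealogical forests
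of each type a pedigree of given size contains. Francis and Moulton
\cite{fm18} adapted the method to tree-child networks. Donnelly
\cite{donnelly83} and Kirkpatrick \cite{kirkpatrick12} described
relationships that no amount of data can separate, and Thompson
\cite{thompson88} compared identity by descent at two and at three loci.

\medskip
\noindent{\em Results of Cs\H{u}r\"os and of Steif and Tykesson.}
Under Model R, a single site is a random partition of the extant
sequences whose blocks receive independent letters. Cs\H{u}r\"os
\cite{csuros14} showed that biallelic genotypes do not determine the nine
identity coefficients of two individuals, and noted that three alleles
are enough. Steif and Tykesson \cite{st19} studied two-colourings of
general random partitions of $n$ points, and found the values of $n$ for
which the colouring determines the distribution of the partition. In
both papers that distribution is arbitrary, so the question is one of
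linear algebra. The distributions that come from pedigrees are not
arbitrary, and a mixture of two of them need not even be a limit of such
distributions (Remark~\ref{rem-mixture}).

\medskip
It is natural to guess that two letters are the only exception, or at
least that a larger alphabet is always better. Both guesses are wrong.
What matters is divisibility. In our main result
(Theorem~\ref{thm-main}) we take any finite nonempty set $D$ of positive
integers that is closed under taking divisors, and construct two
pedigrees for which
\[
\text{all $k$-site distributions over $q$ letters are equal}
\iff q^k\in D .
\]
For example, there are two pedigrees of five sequences whose site pattern
probabilities are equal over four letters but different over three. The
theorem shows that two elementary operations, merging letters in groups
of equal size and merging $k$ sites into one, give the only
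implications between these statistics and site pattern probabilities
that are valid for all pedigrees. It also gives the exact number of
linked sites needed to recover identity by descent.

The main tool is Theorem~\ref{thm-mixture}, which turns a linear relation
among the distributions of several pedigrees into an equality between
the distributions of two pedigrees, simultaneously for all crossover
probabilities. Its proof uses a cancellation between even and odd
subsets, as in Thatte's non-reconstructible pedigrees \cite{thatte06},
and the classical finite difference solution of the
Prouhet--Tarry--Escott problem (see \cite{bi94} for this problem).

Sections~\ref{sec-prelim} and~\ref{sec-models} contain the definitions,
the models and the problem. Section~\ref{sec-r} gives necessary
conditions under Model R. Section~\ref{sec-rm} contains the construction
and its applications, and Section~\ref{sec-open} lists open questions.

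\section{Pedigrees, spanning forests and clusters}\label{sec-prelim}

We write $[n]$ for $\{1,\ldots,n\}$ and $\zz_+$ for the set of positive
integers. A real function on a finite set is {\em centred} if its average
is zero.

\begin{defn}[{\bf Pedigrees} \cite{thatte13}]
A {\em pedigree} is a finite directed acyclic graph in which every vertex
has either no parents or two distinct parents. Vertices without parents
are {\em founders}, and vertices without children are {\em extant}. The
extant vertices are labelled by a set $X$, whose size is the {\em order}
of the pedigree. Pedigrees that we compare have the same set $X$.
\end{defn}

Each vertex carries one sequence. A {\em tree} is a pedigree of order 1
in which no vertex has two children. We call its extant vertex the
{\em root} and its founders the {\em leaves}. It is {\em complete of
height $b$} if all its leaves are at distance $b$ from the root.

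\begin{defn}[{\bf Layered, monogamous and diploid pedigrees}]
A pedigree is {\em layered} if its vertices can be assigned generations
so that the extant vertices are in generation 0, and the parents of a
vertex in generation $g$ are in generation $g+1$. It is {\em monogamous}
if two vertices with a common parent have both parents in common, and
two vertices with a common child have no common parent. It is
{\em diploid} \cite{thatte13} if its vertices are paired so that extant
vertices are paired with extant vertices, founders are paired with
founders, two non-extant vertices are paired exactly when they have a
common child, and paired vertices have no common parent.
\end{defn}

\begin{defn}[{\bf Clusters}]
A {\em spanning forest} is a choice of one parent for each non-founder.
The {\em lineage} of a vertex follows these choices back to a founder.
Extant vertices whose lineages end at the same founder form a
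{\em cluster}. The {\em cluster distribution} of a pedigree is the
distribution of the partition of $X$ into clusters in a uniformly random
spanning forest.
\end{defn}

Thus the cluster distribution lists all probabilities of identity by
descent at one site.

\section{Models R and RM, and the alphabet problem}\label{sec-models}

Let $\Sigma$ be an alphabet of $q\ge2$ letters, let $\Lambda$ be an
invertible symmetric stochastic matrix indexed by $\Sigma$, and let
$p\in[0,1]$. We call $(\Sigma,\Lambda,p)$ a {\em model}. Sites are indexed
by $\zz_+$. The letters of the founders are independent and uniform.
Every non-founder selects one of its parents at each site, using its own
Markov chain, which starts uniformly and switches between consecutive
sites with probability $p$. If the selected parent has the letter $a$ at
the site, the child receives the letter $b$ with probability
$\Lambda(a,b)$. All these random choices are independent.

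\medskip
\noindent{\em Model RM:} This is the case in which all off-diagonal
entries of $\Lambda$ equal $\mu$, where $0\le\mu<1/q$. It is denoted by
$RM(p,\mu)$.

\medskip
\noindent{\em Model R:} This is the case $\mu=0$, denoted by $R(p)$.

\medskip
These are the models of \cite{thatte13}. We allow other matrices only in
order to treat several sites as one. The matrix acts on functions by
$(\Lambda\phi)(a)=\sum_b\Lambda(a,b)\phi(b)$, and this action is a
bijection of the set of centred functions.

When a finite set $I$ of sites is fixed, the {\em word}
$A(u)\in\Sigma^I$ of a vertex $u$ is the restriction of its sequence to
$I$. Every word is uniformly distributed.

\begin{rem}\label{rem-extend}
Making a founder the root of a new tree changes neither the cluster
distribution nor the distribution of the extant sequences. In a layered
pedigree we may therefore move all founders to the oldest generation.
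If the pedigree is also monogamous and of even order, and no two extant
vertices have a common parent, then the result is diploid for any pairing
of the extant vertices.
\end{rem}

\begin{defn}
Pedigrees $P$ and $Q$ {\em agree on $I$} under a model if
$(A(x))_{x\in X}$ has the same distribution in both. They {\em agree on
$k$ sites} if they agree on every set of $k$ sites. Their {\em blind set}
$\mcb(P,Q)$ consists of 1 and of all $q\ge2$ such that they agree on one
site under Model R over $q$ letters.
\end{defn}

Agreement on one site means equality of site pattern probabilities, and
does not depend on $p$.

\begin{problem}\label{problem}
Which subsets of $\zz_+$ are blind sets? If site pattern probabilities
over one alphabet distinguish two pedigrees, how many linked sites over
another alphabet are needed to distinguish them?
\end{problem}

From now on, we say that the sites are {\em linked} if $p\in(0,1)$ and
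$p\ne1/2$.

\begin{lemma}\label{lem-merge}
If $P$ and $Q$ agree on $k$ linked sites under $(\Sigma,\Lambda,p)$, then
they agree on one site under $(\Sigma^k,\Lambda^{\otimes k},p)$.
\end{lemma}

\begin{proof}
Let $i_1<\cdots<i_k$ be sites, and put $\rho_j=(1-2p)^{i_{j+1}-i_j}$. A
vertex selects the same parent at $i_j$ and $i_{j+1}$ with probability
$(1+\rho_j)/2$. Hence the probability of given extant words is a
polynomial in $\rho_1,\ldots,\rho_{k-1}$ whose coefficients depend
neither on $p$ nor on the sites. The $\rho_j$ range independently over an
infinite set, so the polynomials for $P$ and $Q$ are identical. Put
$\rho_1=\cdots=\rho_{k-1}=1$. Then the $k$ sites evolve independently on
one uniformly random spanning forest. This is a single site with
alphabet $\Sigma^k$ and matrix $\Lambda^{\otimes k}$.
\end{proof}

\section{Necessary conditions under Model R}\label{sec-r}

Thatte's pair of pedigrees has order 3 and blind set $\{1,2\}$. Blind
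sets in general obey two simple restrictions.

\begin{prop}\label{prop-necessary}
Let $P$ and $Q$ have order $n\ge2$. Then $\mcb(P,Q)$ is closed under
taking divisors. If the cluster distributions of $P$ and $Q$ are equal,
then $\mcb(P,Q)=\zz_+$. Otherwise $\mcb(P,Q)\subseteq[n-1]$.
\end{prop}

\begin{proof}
Under Model R, a site is obtained by giving the clusters independent
uniform letters. So equal cluster distributions give
$\mcb(P,Q)=\zz_+$. If $d$ divides $q$, then merging $q$ letters into $d$
classes of equal size turns a site over $q$ letters into a site over $d$
letters. This proves the first claim.

Let $q\ge n$. For each partition $\sigma$ of $X$, choose a site pattern
whose level sets are the blocks of $\sigma$. Its probability is
$\sum_\tau q^{-|\tau|}\Pr\{\tau\}$, where $\tau$ runs over the refinements
of $\sigma$, and $|\tau|$ is the number of blocks. This system is
triangular with nonzero diagonal, so the site pattern probabilities
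determine the cluster distribution.
\end{proof}

When the number of sites is unlimited, the alphabet plays no role.

\begin{prop}
If $P$ and $Q$ agree on every finite set of linked sites under Model R
for one alphabet and one crossover probability, then they agree on every
finite set of sites under Model R for every alphabet and every crossover
probability $p'$.
\end{prop}

\begin{proof}
Choose $k$ with $q^k\ge n$, and consider the polynomials in the proof of
Lemma~\ref{lem-merge} for $kL$ sites. Put $\rho_j=1-2p'$ if $k$ divides
$j$, and $\rho_j=1$ otherwise. We find that $P$ and $Q$ agree on $[L]$
under $R(p')$ over $q^k$ letters. Inverting the above triangular system
at each site gives the joint distribution of the $L$ partitions. This
determines the distribution of the $L$ sites over any alphabet.
\end{proof}

To show that there are no further restrictions on blind sets, one would
like to take mixtures of simple pedigrees. The next proposition shows why
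this cannot be done directly. Let $f(u,v)$ and $f(u,v,w)$ be the
probabilities that the lineages of the given vertices end at one founder.

\begin{prop}\label{prop-three}
In every pedigree, $f(u,v,w)^2\le f(u,v)f(u,w)f(v,w)$.
\end{prop}

\begin{proof}
Number the vertices so that founders come first and parents precede
children, and use induction on the sum of the three numbers. If two of
the vertices coincide, we have equality. If they are three distinct
founders, the left side is zero. Otherwise, let $u$ be the last of the
three. Then $f(u,v,w)$, $f(u,v)$ and $f(u,w)$ are the averages of the
corresponding quantities for the two parents of $u$. The claim follows
from the induction hypothesis and the Cauchy--Schwarz inequality.
\end{proof}

\begin{rem}\label{rem-mixture}
Take the equal mixture of two cluster distributions: that of three
unrelated vertices, and that of three vertices related only through one
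parent common to all three. The triple probability is $1/16$ and each
pair probability is $1/8$. These values violate
Proposition~\ref{prop-three}, so the mixture is not a limit of cluster
distributions of pedigrees.
\end{rem}

\section{Constructing pedigrees under Model RM}\label{sec-rm}

\subsection{Identities for moments}

A polynomial $F$ in variables $t_1,t_2,\ldots$ has {\em weight $n$} if
each of its monomials $t_{\lambda_1}\cdots t_{\lambda_l}$ satisfies
$\lambda_1+\cdots+\lambda_l=n$. For a real random variable $Z$ with
finitely many values, $F(Z)$ denotes the value of $F$ at $t_r=\ee Z^r$.
For $M\in\zz_+$, define rational polynomials $F_{M,j}$ of weight $j$ by
\begin{equation}\label{eq-newton}
\sum_{j\ge0}F_{M,j}z^j
=\exp\Bigl(M\sum_{r\ge1}\frac{(-1)^{r-1}}{r}\,t_rz^r\Bigr).
\end{equation}
These are Newton's formulas for elementary symmetric functions in terms
of power sums \cite[Section I.2]{macdonald95}. We need the following
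elementary properties.

\begin{lemma}\label{lem-newton}
\begin{enumerate}
\item[(a)] If $Z$ takes each of its values with a probability that is a
multiple of $1/M$, then $F_{M,j}(Z)=0$ for all $j>M$.
\item[(b)] If $q$ does not divide $M$, then $F_{M,M+1}(Z)\ne0$ for some
centred function $Z$ on a space of $q$ equally likely points.
\item[(c)] If $F_{M,j}(Z)=0$ for $M<j\le2M$, then $Z$ takes each of its
values with a probability that is a multiple of $1/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
The value of (\ref{eq-newton}) at $Z$ is the power series
\[
\Psi_Z(z)=\prod_a(1+az)^{M\Pr\{Z=a\}}.
\]
In case (a), it is a polynomial of degree at most $M$.

For (b), observe that for a constant $c$,
\[
\Psi_{Z+c}(z)=(1+cz)^M\,\Psi_Z\Bigl(\frac{z}{1+cz}\Bigr)
=\sum_{j\ge0}F_{M,j}(Z)\,z^j(1+cz)^{M-j}.
\]
The terms with $j\le M$ are polynomials of degree at most $M$, so
$F_{M,M+1}(Z+c)=F_{M,M+1}(Z)$. If $Z$ is the indicator of one of the $q$
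points, then $F_{M,M+1}(Z)=\binom{M/q}{M+1}\ne0$. Hence $Z-1/q$ has the
required property.

In case (c), there are complex numbers $x_1,\ldots,x_M$ with
$\Psi_Z(z)\equiv\prod_i(1+x_iz)$ modulo $z^{2M+1}$. Taking logarithms, we
get $\ee g(Z)=M^{-1}\sum_ig(x_i)$ for all polynomials $g$ of degree at
most $2M$. The choice $g(x)=\prod_i(x-x_i)(x-\bar x_i)$, which is
nonnegative on $\rr$, shows that every value of $Z$ is one of the $x_i$.
Now choose $g$ of degree less than $M$ that is 1 at a given value of $Z$
and 0 at all $x_i$ different from that value.
\end{proof}

When $t_1=0$, the polynomials $F_{2,3}$, $F_{3,4}$ and $F_{4,5}$ are
nonzero multiples of $t_3$, $3t_2^2-2t_4$ and $3t_5-10t_2t_3$. The first
expresses the fact that a function of a fair coin has no skewness. Every
alphabet satisfies an identity of this kind.

\subsection{Signed mixtures: a sketch of the construction}

A monomial in the $t_r$ is a moment of the extant words of a pedigree of
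depth 1. Lemma~\ref{lem-newton} therefore gives signed mixtures of
pedigrees that vanish for some alphabets and not for others. We must
replace such a mixture by a pair of pedigrees.

We let all extant vertices copy their letters from a common pool of
{\em donors}. The donors come in unrelated {\em families}, each of which
descends from a copy of one pedigree of the mixture. Two difficulties
arise. First, linked sites reveal where the donors sit in the ancestry
of an extant vertex. Lemma~\ref{lem-tree} removes this dependence for any
bounded number of sites. Second, the distribution of the pool is not
linear in the distributions of the families. We cancel the nonlinear
terms by using families of several sizes, with suitable multiplicities.

\subsection{The main results}

A {\em donor} is a pair of vertices $(u,u')$, and its {\em type} is
$(A(u),A(u'))\in\Sigma^I\times\Sigma^I$. Suppose that we have $N$ donors
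$(u_i,u_i')$, $i\in[N]$, and a tree in which some leaves have labels from
$[N]$. We {\em attach} the tree to the donors by making $u_i$ and $u_i'$
the parents of every leaf labelled $i$. Unlabelled leaves remain
founders. Let $N_a$ be the number of donors of type $a$.

\begin{lemma}\label{lem-tree}
For all $N,K\in\zz_+$ there is a partly labelled tree $B$ in which every
label in $[N]$ occurs, all labelled leaves are at the same distance $h$
from the root, and each labelled leaf shares its child with an unlabelled
leaf. When $B$ is attached to $N$ donors, the following hold in every
model, conditionally on the types of the donors.
\begin{enumerate}
\item[(a)] If $|I|\le K$, then the probability that the root has a given
word is a polynomial of degree at most $K$ in the numbers $N_a$.
\item[(b)] If $|I|=1$ and $\phi$ is centred, then the expectation of
$\phi$ at the root is
\[
w\sum_{i=1}^N\bigl(\psi(A(u_i))+\psi(A(u_i'))\bigr),
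\qquad \psi:=\Lambda^{h+1}\phi,
\]
where $w>0$ depends only on $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_0$ be the tree with two leaves, one labelled 1 and the other
unlabelled. Choose $c$ with $2^c\ge N!$. To obtain $B_j$, take $N!$
copies of $B_{j-1}$, apply a different permutation of $[N]$ to the labels
of each, and identify their roots with distinct leaves of a complete tree
of height $c$. The remaining leaves of the complete tree are unlabelled.
Let $B=B_K$ and $h=1+Kc$. All labels occur equally often in $B$.

We claim that, for $|I|\le j$, the distribution of the word at the root
of $B_j$ is unchanged when the types of the donors are permuted. For
$j=0$ there is nothing to prove. For $j\ge1$, condition on the map $\eta$
that sends each site in $I$ to the leaf of the complete tree through
which the lineage of the root passes at that site. The words of these
$2^c$ leaves are independent of each other and of $\eta$. The letter of
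the root at site $i$ is obtained from that of $\eta(i)$ by substitution
according to $\Lambda^c$, independently at different sites.

If $\eta$ is not constant, each leaf is read at fewer than $j$ sites, so
the conditional distribution is invariant by induction. The constant maps
$\eta$ all have the same probability. A permutation of the types merely
permutes the distributions at the roots of the $N!$ copies of $B_{j-1}$.
Hence the total contribution of the constant maps is also invariant, and
the claim follows.

For (a), condition instead on the whole lineage of the root, up to the
donors, at each site in $I$. This writes the probability of a word as a
sum of terms, each of which depends on the types of at most $K$ donors.
By the claim, we may average this sum over all permutations of the
donors. The average of a function of the types of $j$ distinct donors is
a linear combination of the numbers of ordered $j$-tuples of distinct
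donors with prescribed types. Each such number is a product of falling
factorials of the $N_a$, of total degree $j$.

For (b), the lineage of the root reaches each $u_i$ and each $u_i'$ with
the same probability $w>0$, always along $h+1$ arcs. Otherwise it ends at
an unlabelled leaf, which contributes zero because $\phi$ is centred.
\end{proof}

\begin{thm}\label{thm-mixture}
Let $n\ge2$ and $K\ge1$. Let $H_1,\ldots,H_r$ be layered pedigrees with
extant set $[n]$, and let $\nu_1,\ldots,\nu_r$ be integers, not all zero.
Given a model, a set $I$ of sites and a function
$\phi:\Sigma^I\to\rr$, put
\[
\Phi(\phi):=\sum_{j=1}^r\nu_j\,\ee_{H_j}\prod_{i=1}^n\phi(A(i)).
\]
There are layered pedigrees $P$ and $Q$ of order $n$ such that the
following hold in every model.
\begin{enumerate}
\item[(a)] If $|I|\le K$ and $\Phi$ vanishes on all centred functions,
then $P$ and $Q$ agree on $I$.
\item[(b)] If $|I|=1$ and $\Phi$ is nonzero at some centred function,
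then $P$ and $Q$ do not agree on $I$.
\end{enumerate}
In neither pedigree do two extant vertices have a common parent. If all
$H_j$ are monogamous, then so are $P$ and $Q$.
\end{thm}

\begin{proof}
\noindent{\em A signed mixture with vanishing marginals.}

Let $\alpha=(j,\tau,S)$, where $j\in[r]$, $\tau$ is a permutation of
$[n]$, and $S\subseteq[n]$. Obtain $H_\alpha$ from $H_j$ by relabelling
the extant vertices according to $\tau$, deleting the arcs into the
vertices in $S$, and discarding those other vertices that no longer have
a descendant in $[n]$. Thus the vertices in $S$ become isolated founders.
Put $\omega_\alpha=(-1)^{|S|}\nu_j$.

Take $n$ further founders $1',\ldots,n'$, and let
$W=(A(i),A(i'))_{i\in[n]}$. For a function $g$ of $W$, define
\[
\mce g:=\sum_\alpha\omega_\alpha\,\ee_{H_\alpha}g(W).
\]
The terms for $S$ and $S\bigtriangleup\{i\}$ have opposite weights, and
they give the same joint distribution to the words other than $A(i)$.
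Therefore
\begin{equation}\label{eq-marginal}
\mce g=0\quad\text{if, for some $i\in[n]$, $g$ does not depend on $A(i)$.}
\end{equation}
In particular, $\sum_\alpha\omega_\alpha=0$. If $\phi_1,\ldots,\phi_n$ are
centred, then only the terms with $S=\emptyset$ contribute to
$\mce\prod_i\phi_i(A(i))$. Since we sum over all $\tau$, this expression
is a symmetric multilinear form on the centred functions, and its
diagonal is
\begin{equation}\label{eq-diagonal}
\mce\prod_{i=1}^n\phi(A(i))=n!\,\Phi(\phi).
\end{equation}

\medskip
\noindent{\em Construction of $P$ and $Q$.}

Choose $b$ with $2^b\ge n$. An {\em $(\alpha,s)$-family} consists of a
copy of $H_\alpha$, founders $1',\ldots,n'$, and $s$ donors. In each donor
$(u,u')$, the vertex $u'$ is a founder and $u$ is the root of its own
complete tree of height $b$. We fix distinct leaves $v_1,\ldots,v_n$ of
this tree, in the same positions for all donors, and give $v_i$ the
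parents $i$ and $i'$ of the family. The other leaves remain founders.

Let $m=nK$. For $s\in[m]$, define the integer
\[
c_s:=(-1)^{s-1}\binom{m}{s}\frac{m!}{s}.
\]
The $m$-th finite difference of a polynomial of degree less than $m$ is
zero, so
\begin{equation}\label{eq-prouhet}
\sum_{s=1}^m c_ss=m!,\qquad
\sum_{s=1}^m c_ss^j=0\quad(2\le j\le m).
\end{equation}
For every $\alpha$ and $s\in[m]$, take $|\omega_\alpha c_s|$ disjoint
$(\alpha,s)$-families. Put them in $P$ if $\omega_\alpha c_s>0$, and in
$Q$ if $\omega_\alpha c_s<0$. Since
$\sum_{\alpha,s}\omega_\alpha c_ss=0$, the two pedigrees receive the same
number $N>0$ of donors. Number the donors of each pedigree arbitrarily,
and attach to them $n$ disjoint copies of the tree $B$ of
Lemma~\ref{lem-tree}. The $n$ roots are the extant vertices.

The resulting pedigrees are layered, with the donors in generation $h+1$
and the vertices $i,i'$ of the families in generation $h+b+2$. The
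parents of the extant vertices lie in disjoint trees. Outside the copies
of the $H_\alpha$, the parents of any non-founder are the two vertices of
a donor, or a pair $\{i,i'\}$, or two vertices of one tree. Any two of
these pairs are equal or disjoint. The two vertices of such a pair have
no common parent: one of them is a founder, or they are $v_i$ and $v_j$
with $i\ne j$, or their parents are distinct vertices of a tree. Hence
$P$ and $Q$ are monogamous if the $H_j$ are.

\medskip
\noindent{\em The moments of the numbers $N_a$.}

Fix a model and a set $I$. Introduce a variable $z_a$ for each type $a$,
let $g_P(z)=\ee_P\exp(\sum_az_aN_a)$, and define $g_Q$ similarly. We
regard these as formal power series.

Given the words $W$ of a family, the types of its donors are independent
and have a common distribution $(Y_a(W))_a$. The functions $Y_a$ are the
same for all families. Let
\[
\ell(z,W):=\log\sum_aY_a(W)e^{z_a},
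\]
a power series in $z$ without constant term. Different families are
independent, and an $(\alpha,s)$-family contributes
\[
\log\ee_{H_\alpha}e^{s\ell(z,W)}=\sum_{j\ge1}s^j\kappa_{\alpha,j}(z)
\]
to $\log g_P$ or to $\log g_Q$. Here $j!\,\kappa_{\alpha,j}$ is the $j$-th
cumulant of $\ell(z,W)$. Thus $\kappa_{\alpha,j}$ does not depend on $s$
and has no terms of degree less than $j$, and
$\kappa_{\alpha,1}=\ee_{H_\alpha}\ell$. We sum with the weights
$\omega_\alpha c_s$ and apply (\ref{eq-prouhet}) to obtain
\begin{equation}\label{eq-key}
\log g_P(z)-\log g_Q(z)
=m!\,\mce\ell(z,W)+(\text{terms of degree greater than }m).
\end{equation}

\medskip
\noindent{\em Proof of (a).}

A symmetric multilinear form is determined by its diagonal. So by
(\ref{eq-diagonal}), $\mce\prod_i\phi_i(A(i))=0$ when all $\phi_i$ are
centred. By (\ref{eq-marginal}), the same holds when some $\phi_i$ is
constant. Such products span all functions of $(A(i))_{i\in[n]}$. The
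words $A(i')$ are independent of these, with a distribution that does not
depend on $\alpha$. Hence $\mce g=0$ for every $g$.

It follows from (\ref{eq-key}) that every polynomial of degree at most
$m$ in the $N_a$ has the same expectation in $P$ and in $Q$. Given the
types of the donors, the $n$ extant words are independent. By
Lemma~\ref{lem-tree}(a), the conditional probability that they take
prescribed values is a polynomial of degree at most $nK=m$ in the $N_a$.
It is the same polynomial for $P$ and $Q$, since both use the tree $B$.
Therefore $P$ and $Q$ agree on $I$.

\medskip
\noindent{\em Proof of (b).}

Let $\chi$ be centred with $\Phi(\chi)\ne0$. Define centred functions
$\psi$ and $\phi$ by $\chi=\Lambda^{b+1}\psi$ and
$\psi=\Lambda^{h+1}\phi$. For a type $a=(a_1,a_2)$, put
$\xi(a)=\psi(a_1)+\psi(a_2)$, and let $\Xi=\sum_a\xi(a)N_a$. By
Lemma~\ref{lem-tree}(b), in both pedigrees
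\begin{equation}\label{eq-signal}
\ee\prod_{x\in X}\phi(A(x))=w^n\,\ee\,\Xi^n .
\end{equation}

Substitute $z_a=\theta\xi(a)$, so that $g_P$ and $g_Q$ become the moment
generating functions of $\Xi$ in the variable $\theta$. For a donor
$(u,u')$, we condition on the leaf of its tree that the lineage of $u$
reaches. This gives
\[
\sum_aY_a(W)e^{\theta\xi(a)}=1+y_0+y_1+\cdots+y_n,
\]
where $y_i$, for $i\in[n]$, is the contribution of the leaf $v_i$ to the
conditional expectation of $e^{\theta\xi}-1$, and $y_0$ is the
contribution of the other leaves. All these terms are $O(\theta)$. The
term $y_0$ does not depend on $W$. For $i\in[n]$, the term $y_i$ depends
only on $A(i)$ and $A(i')$, and
\[
y_i=2^{-b-1}\bigl(\chi(A(i))+\chi(A(i'))\bigr)\theta+O(\theta^2).
\]
Expand $\ell=\log(1+y_0+\cdots+y_n)$ in monomials in the $y_i$. By
(\ref{eq-marginal}), $\mce$ annihilates each monomial that omits one of
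$y_1,\ldots,y_n$. The only other monomial of degree at most $n$ is
$y_1\cdots y_n$, and its coefficient is $(-1)^{n-1}(n-1)!$. Using
(\ref{eq-marginal}) again, and then (\ref{eq-diagonal}), we get
\[
\mce\ell=(-1)^{n-1}(n-1)!\,n!\,2^{-n(b+1)}\,\Phi(\chi)\,\theta^n
+O(\theta^{n+1}).
\]
Since $m\ge n$, Equation~(\ref{eq-key}) now gives
$g_P-g_Q=C\theta^n+O(\theta^{n+1})$ with $C\ne0$. Thus
$\ee_P\Xi^n\ne\ee_Q\Xi^n$, and (b) follows from (\ref{eq-signal}).
\end{proof}

We can now solve Problem~\ref{problem}.

\begin{thm}\label{thm-main}
Let $D$ be a finite nonempty subset of $\zz_+$ that is closed under
taking divisors. There are layered pedigrees $P$ and $Q$ such that, for
all $q\ge2$, $k\ge1$, $p\in(0,1)\setminus\{1/2\}$ and $\mu\in[0,1/q)$,
they agree on $k$ sites under $RM(p,\mu)$ over $q$ letters if and only if
$q^k\in D$.

They can be chosen to have order $\sum_{d\in D^*}(d+1)$, where $D^*$ is
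the set of elements of $D$ that are maximal under divisibility. If a
larger order is allowed, they can be chosen to be diploid.
\end{thm}

\begin{proof}
Fix $K\ge1$ with $2^K\ge\max D$. Then $q^k\in D$ implies $k\le K$.

\medskip
\noindent{\em General pedigrees.}

Let $F$ be a nonzero multiple of $\prod_{d\in D^*}F_{d,d+1}$ with integer
coefficients. Its weight is $n=\sum_{d\in D^*}(d+1)\ge2$. Write
$F=\sum_\lambda\nu_\lambda t_{\lambda_1}\cdots t_{\lambda_l}$, where
$\lambda$ runs over the partitions of the integer $n$. Let $H_\lambda$ be
the pedigree of depth 1 whose extant vertices form groups of sizes
$\lambda_1,\ldots,\lambda_l$, where the vertices of each group have one
common parent and all other parents are distinct. Apply
Theorem~\ref{thm-mixture} to the pedigrees $H_\lambda$ and the integers
$\nu_\lambda$.

For $\phi:\Sigma^I\to\rr$, let $Z$ be the conditional expectation of
$\phi$ at a child of two founders, given the word of one of them. Thus
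$Z$ is a function on $q^{|I|}$ equally likely points. The groups are
independent, and the words in a group are independent given the word of
the common parent. Therefore
\begin{equation}\label{eq-phi}
\Phi(\phi)=\sum_\lambda\nu_\lambda\prod_{j}\ee Z^{\lambda_j}=F(Z).
\end{equation}

Suppose that $q^k\in D$ and $|I|=k$. Then $q^k$ divides some $d\in D^*$,
so $F(Z)=0$ by Lemma~\ref{lem-newton}(a). By
Theorem~\ref{thm-mixture}(a), $P$ and $Q$ agree on $I$.

Suppose that $q^k\notin D$. Consider one site in the model with alphabet
$\Sigma^k$ and matrix $\Lambda'=\Lambda^{\otimes k}$, which is again
symmetric, stochastic and invertible. Here $Z=\Lambda'\phi/2$ for centred
$\phi$, so $Z$ ranges over all centred functions on $q^k$ points. By
Lemma~\ref{lem-newton}(b), each factor $F_{d,d+1}(Z)$ is a nonzero
polynomial function on this real vector space. Hence so is their
product. By Theorem~\ref{thm-mixture}(b), $P$ and $Q$ do not agree on one
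site in this model. By Lemma~\ref{lem-merge}, they do not agree on $k$
sites under $RM(p,\mu)$.

\medskip
\noindent{\em Diploid pedigrees.}

Now let the vertices of each group of $H_\lambda$ have both parents in
common, so that $H_\lambda$ is monogamous. Equation~(\ref{eq-phi}) remains
true if $Z$ is the conditional expectation of $\phi$ given the words of
both parents. This is a function on $q^{2|I|}$ equally likely points.
Define
\[
G_M:=\sum_{j=M+1}^{2M}(F_{M,j})^{2(2M)!/j},
\]
which is a sum of squares of weight $2(2M)!$. Let $F$ be a nonzero
multiple of $\prod_{d\in D^*}G_{d^2}$ with integer coefficients, and
apply Theorem~\ref{thm-mixture} as before. The weight of $F$ is even, so
$P$ and $Q$ can be made diploid by Remark~\ref{rem-extend}.

If $q^k\in D$, then $q^{2k}$ divides $d^2$ for some $d\in D^*$. So
$F(Z)=0$ whenever $|I|=k$, and $P$ and $Q$ agree on $k$ sites.

If $q^k\notin D$, consider again one site over $\Sigma^k$. Then
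$Z=(\chi(U)+\chi(U'))/2$, where $\chi=\Lambda'\phi$, and $U$ and $U'$ are
independent and uniform on $\Sigma^k$. Choose a centred $\phi$ for which
$\chi$ attains its maximum at only one point. Then $Z$ takes its largest
value with probability $q^{-2k}$, which is not a multiple of $d^{-2}$ for
any $d\in D^*$. By Lemma~\ref{lem-newton}(c), $F(Z)\ne0$. We conclude by
Theorem~\ref{thm-mixture}(b) and Lemma~\ref{lem-merge}.
\end{proof}

\subsection{Applications}

\begin{cor}
A subset of $\zz_+$ is the blind set of two pedigrees if and only if it
is $\zz_+$, or it is finite, nonempty and closed under taking divisors.
The same holds for diploid pedigrees.
\end{cor}

\begin{proof}
Necessity is Proposition~\ref{prop-necessary}; pedigrees of order 1 have
blind set $\zz_+$. For sufficiency, take $P=Q$, or apply
Theorem~\ref{thm-main} with $k=1$ and $\mu=0$.
\end{proof}

The set $D=\{1,2,4\}$ gives the pair of order 5 mentioned in the
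introduction.

\begin{cor}
Let $q,q'\ge2$ and $k\ge1$. Under Model R, agreement on $k$ linked sites
over $q$ letters implies agreement on one site over $q'$ letters, for all
pairs of pedigrees, if and only if $q'$ divides $q^k$.
\end{cor}

\begin{proof}
If $q'$ divides $q^k$, use Lemma~\ref{lem-merge} and
Proposition~\ref{prop-necessary}. Otherwise, apply Theorem~\ref{thm-main}
to the set of divisors of $q^k$.
\end{proof}

Similarly, for any $k$, the divisors of $20^k$ give two pedigrees that
agree on $k$ sites over 2, 4 and 20 letters, although their site pattern
probabilities over 3 letters are different.

\begin{cor}\label{cor-log}
Let $n,q\ge2$, and consider Model R with linked sites over $q$ letters.
The least $k$ such that any two pedigrees of order $n$ that agree on $k$
sites have the same cluster distribution is $\lceil\log_qn\rceil$.
\end{cor}

\begin{proof}
If $q^k\ge n$, then $k$ sites suffice by Lemma~\ref{lem-merge} and
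Proposition~\ref{prop-necessary}. If $k\ge1$ and $q^k<n$, apply
Theorem~\ref{thm-main} to the set of divisors of $q^k$. We obtain
pedigrees of order $q^k+1\le n$ that agree on $k$ sites. Their blind set
is finite, so their cluster distributions differ. Adding isolated extant
vertices brings the order up to $n$.
\end{proof}

The role of divisibility comes from the uniform distribution of the
founder letters. The failure of a bounded number of alleles and sites
does not.

\begin{cor}
For all $q\ge2$ and $k\ge1$ there are two diploid pedigrees with
different cluster distributions that have the following property. Modify
Model R over $q$ letters so that the letters of the founders, still
independent, have an arbitrary distribution $\pi_i$ at site $i$. Then the
pedigrees agree on $k$ sites for all $p$ and all choices of the $\pi_i$.
\end{cor}

\begin{proof}
Let $M=q^{2k}$ and $F=\det(t_{i+j})_{0\le i,j\le M}$, where $t_0=1$. This
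polynomial has even weight $M(M+1)$. Since $F(Z)$ is the Gram determinant
of $1,Z,\ldots,Z^M$, it vanishes exactly when $Z$ takes at most $M$
values. Carry out the diploid construction in the proof of
Theorem~\ref{thm-main} with this $F$ and with $K=k$.

The proofs of Lemma~\ref{lem-tree}(a), Theorem~\ref{thm-mixture}(a) and
(\ref{eq-phi}) apply unchanged to the modified model, if `centred' means
having mean zero at a founder. Remark~\ref{rem-extend} also applies,
because the letters at the root of a tree are independent with
distributions $\pi_i$. For $|I|=k$, the variable $Z$ takes at most $M$
values, so the pedigrees agree on $I$. On the other hand, at one site over
$M+1$ equally likely letters, a centred injective $\phi$ gives more than
$M$ values of $Z$. By Theorem~\ref{thm-mixture}(b) and
Proposition~\ref{prop-necessary}, the cluster distributions differ.
\end{proof}

\section{Discussion and open questions}\label{sec-open}

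We have determined which alphabets can fail to distinguish two pedigrees,
and shown that in the worst case $k$ linked sites over $q$ letters are no
better than one site over $q^k$ letters. The exception that Thatte found
for two letters has an analogue for every alphabet. These are worst case
results. The pedigrees that we construct are very deep, and we make no
claim about typical pedigrees.

\medskip
\noindent{\em Pedigrees of bounded depth:}
Three letters suffice for diploid pedigrees of depth 2, whatever their
order. Is every finite blind set of two pedigrees of depth $d$ bounded by
a function of $d$ alone?

\medskip
\noindent{\em The order of diploid examples:}
When $D$ is the set of divisors of $d$, the order $d+1$ in
Theorem~\ref{thm-main} is the least possible, by
Proposition~\ref{prop-necessary}. Our diploid examples have much larger
order. Does Corollary~\ref{cor-log} hold for diploid pedigrees?

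\medskip
\noindent{\em Counting forests under Model RM:}
Theorem~\ref{thm-main} shows that fewer than $\lceil\log_qn\rceil$ sites
do not determine the distribution of the genealogical forest at a site,
with or without mutations. The upper bound in Corollary~\ref{cor-log}
concerns only clusters and Model R. How many sites are needed to
determine the distribution of the forest, including its path lengths,
under Model RM?

\section*{Nomenclature}

\begin{tabular}{@{}lp{0.76\textwidth}@{}}
$A(u)$ & the word of the vertex $u$ on the set $I$ of sites\\
$B$, $h$ & the tree of Lemma~\ref{lem-tree} and the depth of its labelled leaves\\
$\mcb(P,Q)$ & the blind set of $P$ and $Q$\\
$D^*$ & the elements of $D$ that are maximal under divisibility\\
$\mce$ & the signed expectation in the proof of Theorem~\ref{thm-mixture}\\
$F_{M,j}$ & the polynomials defined by (\ref{eq-newton})\\
$N$, $N_a$ & the number of donors, and the number of type $a$\\
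$p$, $\mu$ & the crossover and substitution probabilities\\
$X$, $n$ & the set of extant vertices and its size\\
$\Lambda$ & the substitution matrix\\
$\Sigma$, $q$ & the alphabet and its size\\
$\Phi$ & the signed moment defined in Theorem~\ref{thm-mixture}
\end{tabular}

\end{document}
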